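# Well-Behaved Estimators for Distance Metric Learning: An Impossibility Theorem and the Price of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanisms that buy labels from strategic workers are built on well-behaved estimators, whose error does not depend on the unknown truth. Aboutalebi's work on metric learning left open whether such an estimator can always return a metric. We show that it cannot, and we determine the cost of coming close.

Suppose that tasks are fixed in advance, assigned differences lie in the unit ball of $\mathbb R^d$, and labels have Gaussian noise of total precision $N$. Require the error at every test pair to depend on the true metric by at most a factor $\kappa>1$. The optimal mean-square error at a uniformly random unit difference is then of order
$$\frac{d^2}{N}\Big(1+\frac d\kappa+\log\frac{\kappa}{\kappa-1}\Big).$$
The lower bound holds for every assignment. The upper bound needs the precision to be spread over enough workers. If $d\to\infty$ and $\kappa\to1$ with $\log\frac1{\kappa-1}=o(d)$, the optimum is $(1+o(1))d^3/N$. This is $2d$ times the error of quadratic regression, and the constant comes from the edge of the semicircle law.

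## 1 Introduction

A Mahalanobis metric is given by a positive semi-definite (PSD) matrix $M$, and it can be learned from judgments about pairs of instances [17]. When the judgments come from paid workers, their quality depends on effort that the designer cannot observe. Cai, Daskalakis and Papadimitriou [5] showed how to buy the optimal efforts at cost for estimators that are *well-behaved*, meaning that the mean-square error is the same for every ground truth.

Aboutalebi [1] carried this mechanism over to metric learning. Quadratic regression is well-behaved and can be used for the payments, but its output need not be PSD. Section 5.2.2 of [1] observes that no well-behaved algorithm returning a metric is known. It therefore optimizes an upper bound on the error of PSD-constrained least squares. That bound holds for every true metric and every test distribution.

We determine how far this approach can be improved. Throughout, the noise is Gaussian with total precision $N$, the assignment is fixed in advance, and the assigned differences have length at most one.

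- No estimator that always returns a metric is well-behaved, in any dimension and for any assignment (Theorem 1).
- If the error may vary with the truth by a factor $\kappa$, the optimal error at a uniform unit test vector has the order given in the abstract. In the asymptotic regime stated there it is $(1+o(1))d^3/N$ (Theorems 3 and 4). The upper bounds assume that no worker supplies more than about a $1/(d^2\log d)$ share of the precision.
- At unit test vectors, the error bound of [1] is never below $d^4/N$. No bound for a metric estimator that holds for all metrics and all unit test vectors can be below order $d^3/N$ (Theorem 2). For equal noise levels, a different estimator gains a factor of order $d$ over the bound of [1] on every full-rank assignment (Theorem 5).

These lower bounds come from asking for a guarantee at every test pair. If only one known test distribution matters, projecting quadratic regression onto the PSD cone in the corresponding norm loses nothing. Restriction to a cone also often leaves the minimax risk unchanged [12].

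The closest earlier lower bounds that we know come from other fields. Schwemmer et al. [13] proved that a tomography procedure which always outputs a valid state is biased, without a general bound on the size of the bias. Abowd et al. [2] showed that nonnegativity of private microdata forces a trade-off between the errors of different queries, with a logarithmic loss on point queries. Our Theorem 2 is an analogue for the PSD cone, with a loss linear in $d$. The bounds for PSD matrices in [8, 10, 14] concern norms of the whole error matrix, and they do not address the dependence of each directional error on the truth.

Several ingredients are borrowed. Restoring positivity by an additive constant goes back to Lingoes [11], and the estimator of Theorem 5 is the max-fitting rule considered in [2]. Lemma 2 is a constrained risk inequality in the spirit of Brown and Low [4]. The payments are those of [1, 5].

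### 1.1 Outline

Chapter 2 gives the model and the Gaussian facts that we use. Chapter 3 proves the lower bounds. Chapter 4 gives matching estimators and the resulting mechanism. Chapter 5 concludes.

## 2 Metric Learning with Strategic Workers

### 2.1 Well-Behaved Estimators

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}AB$ and dimension $D=d(d+1)/2$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $B_+,B_-$ for the positive and negative parts of $B$. The letters $c,C$ denote positive constants, which are absolute unless we say otherwise.

Worker $i$ receives the difference $x_i$ of two instances, with $|x_i|\le1$. After exerting effort $e_i$, she returns
$$y_i=x_i^TMx_i+\xi_i,\qquad \xi_i\sim\mathcal N(0,\sigma_i^2),\quad \sigma_i=\sigma_i(e_i)>0,$$
with independent noises. Here $M\succeq0$ is unknown. As in program (5.3) of [1], the labels are squared distances.

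A *design* is a finite list of pairs $(x_i,\sigma_i)$. Put $X_i=x_ix_i^T$. The total precision and the information operator on $\mathbb S$ are
$$N=\sum_i\sigma_i^{-2},\qquad V(B)=\sum_i\sigma_i^{-2}\langle X_i,B\rangle X_i .$$
Note that $\operatorname{tr}V\le N$.

**Definition 1 (Metric Estimator).** A metric estimator is a possibly randomized map from the labels to a matrix $\hat M\succeq0$. It may depend on the design. For any estimator we write
$$R(M,x)=\mathbb E_M\big(x^T(\hat M-M)x\big)^2,\qquad g(x)=\sup_{M\succeq0}R(M,x).$$
With $\mathbb E_x$ denoting the uniform average over the unit sphere, we put
$$\mathrm{Err}=\sup_{M\succeq0}\mathbb E_xR(M,x),\qquad \bar g=\mathbb E_x\,g(x).$$

The function $g$ is lower semicontinuous by Fatou's lemma, so $\bar g$ is defined. Clearly $\mathrm{Err}\le\bar g$.

**Definition 2 ($\kappa$-Well-Behaved Estimator).** For $\kappa\ge1$, an estimator is $\kappa$-well-behaved if $g(x)<\infty$ and $R(M,x)\ge g(x)/\kappa$ for all $M\succeq0$ and all $x$.

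An estimator that is well-behaved in the sense of [1, Definition 4] is $1$-well-behaved: take Gaussian noise and a test distribution concentrated at $x$. A $\kappa$-well-behaved estimator satisfies
$$\mathbb E_xR(M,x)\ge\bar g/\kappa\quad\text{for every }M\succeq0. \tag{2.1}$$

### 2.2 Gaussian Matrices

For $B\in\mathbb S$ and $S\succeq0$ we have the moment formulas
$$\mathbb E_x(x^TBx)^2=\frac{(\operatorname{tr}B)^2+2\|B\|_F^2}{d(d+2)},\qquad 
\mathbb E_{z\sim\mathcal N(0,S)}(z^TBz)^2=(\operatorname{tr}BS)^2+2\operatorname{tr}(BSBS). \tag{2.2}$$

Let $\Gamma$ be a standard Gaussian vector in $\mathbb S$. If $K$ is a linear operator on $\mathbb S$ of norm at most $v$, then for $u\ge0$ and either sign,
$$P\big(\lambda_{\max}(\pm K\Gamma)>v(\sqrt{2d}+u)\big)\le e^{-u^2/2}. \tag{2.3}$$
Indeed, the Sudakov–Fernique inequality gives $\mathbb E\lambda_{\max}(\Gamma)\le\sqrt{2d}$. Adding an independent centered Gaussian turns $K\Gamma$ into a copy of $v\Gamma$, so Jensen's inequality gives $\mathbb E\lambda_{\max}(K\Gamma)\le v\sqrt{2d}$. Gaussian concentration then gives (2.3). See [16] for these tools.

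Put $W=\sqrt{2/(d+1)}\,\Gamma$. By (2.3), each moment of $\|W\|$ is bounded uniformly in $d$. Wigner's theorem [3] says that for each polynomial $p$, the variable $\operatorname{tr}p(W)/d$ converges in $L^2$ to $\int p\,d\mu$, where $\mu$ is the semicircle law on $[-2,2]$.

We also record a baseline. For a smooth compactly supported prior whose Fisher information has trace $j$, the van Trees inequality [6] gives $\mathbb E\|\hat M-M\|_F^2\ge D^2/(\operatorname{tr}V+j)$. The PSD cone contains balls of every radius, so $j$ can be made arbitrarily small. By (2.2), every estimator therefore has
$$\bar g\ \ge\ \mathrm{Err}\ \ge\ \frac{2D^2}{d(d+2)N}\ \ge\ \frac{d^2}{2N}. \tag{2.4}$$

The next lemma replaces the labels by a single Gaussian matrix.

**Lemma 1.** *Let $U\succeq V$ be a positive definite operator on $\mathbb S$. Any estimator can be run, with the same risk, on the observation $Y=M+U^{-1/2}\Gamma$ and independent randomness.*

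*Proof.* Let $(\mathcal XB)_i=\langle X_i,B\rangle/\sigma_i$. Since $\mathcal X^*\mathcal X=V\preceq U$, we have $\mathcal XU^{-1}\mathcal X^*\preceq I$. Add to $\mathcal XY$ an independent centered Gaussian with covariance $I-\mathcal XU^{-1}\mathcal X^*$. The result has the law of $(y_i/\sigma_i)_i$. □

## 3 Lower Bounds

### 3.1 No Metric Estimator Is Well-Behaved

We start in one dimension.

**Lemma 2.** *Let $Z\sim\mathcal N(\theta,1)$, and let $\delta\ge0$ be a randomized function of $Z$ with risk $r(\theta)=\mathbb E_\theta(\delta-\theta)^2$. Let $t\ge1$, $0\le b\le t^2$ and $\varepsilon\ge0$. If $|r(\theta)-b|\le\varepsilon b$ for all $\theta\in[2t,4t]$, then $\varepsilon\ge e^{-630t^2}$.*

*Proof.* All expectations and $L^2$ norms in this proof are taken at $\theta=0$. Put $k=\lceil110t^2\rceil$ and $a_j=t(1+j/k)$ for $0\le j\le k$. Let $c_j$ be the Lagrange weights that extrapolate from these nodes to $-t$. Then
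$$\sum_j|c_j|\le\sum_j\frac{(3k)^k}{j!\,(k-j)!}\le(6e)^k .$$

Define $K(z)=\sum_jc_je^{a_jz}$. For $m\le2$, the derivative $K^{(m)}(z)$ is the extrapolated value of the function $a\mapsto a^me^{az}$. The interpolation remainder formula and Cauchy's estimate on discs of radius $6t$ give
$$|K^{(m)}(z)-(-t)^me^{-tz}|\le2^{-k-1}(8t)^me^{8t|z|}.$$
Since $\|e^{8t|Z|}\|_2\le\sqrt2\,e^{64t^2}$, the left side has $L^2$ norm at most $t^m/100$. With $n_0=\|e^{-tZ}\|_2\ge1$, it follows that
$$0.99\,n_0\le\|K\|_2\le1.01\,n_0,\qquad\|K'\|_2\le1.01\,tn_0,$$
$$\|K'+tK\|_2\le0.02\,tn_0,\qquad\|K''+tK'\|_2\le0.02\,t^2n_0 .$$

We estimate $\mathbb E(\delta K-2K')^2$ in two ways. First, because $\delta\ge0$,
$$\|\delta K-2K'\|_2\ge\|(\delta+2t)K\|_2-2\|K'+tK\|_2\ge1.94\,tn_0 .$$
Second, we have $(\delta-2a)(\delta-2a')=(\delta-a-a')^2-(a-a')^2$. A Gaussian change of measure therefore gives
$$\begin{aligned}\mathbb E(\delta K-2K')^2&=\sum_{j,l}c_jc_l\,e^{(a_j+a_l)^2/2}\big(r(a_j+a_l)-(a_j-a_l)^2\big)\\&\le b\,\mathbb EK^2+2\,\mathbb E[K'^2-KK'']+\varepsilon b\,e^{8t^2}(6e)^{2k}.\end{aligned}$$
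Since $K'^2-KK''=K'(K'+tK)-K(K''+tK')$, the first two terms sum to at most $1.11\,t^2n_0^2$. Comparing the two estimates yields $\varepsilon e^{8t^2}(6e)^{2k}\ge1$. The claim follows from $k\le111t^2$. □

**Theorem 1.** *For every $d\ge1$ and every design, no metric estimator is $1$-well-behaved. If a metric estimator is $\kappa$-well-behaved and $\varepsilon=1-1/\kappa<e^{-630}$, then*
$$\bar g\ge\frac{d^2}{1260\,N}\log\frac1\varepsilon .$$

*Proof.* Consider a $\kappa$-well-behaved metric estimator, with $\kappa\ge1$ and $\varepsilon=1-1/\kappa$. Apply Lemma 1 with a positive definite $U\succeq V$. Fix a unit vector $x$ and put
$$s^2=\langle xx^T,U^{-1}xx^T\rangle,\qquad B=U^{-1}(xx^T)/s^2,\qquad b=g(x)/s^2,\qquad t=\max(1,\sqrt b).$$
Since $x^TBx=1$, a Schur complement shows that
$$M_\theta=\Lambda(I-xx^T)+\theta sB$$
is PSD for all $\theta\in[2t,4t]$ once $\Lambda$ is large.

Under $M_\theta$, the variable $Z=x^TYx/s$ has law $\mathcal N(\theta,1)$. The residual $Y-sZB$ is uncorrelated with $Z$, hence independent of it, and its law does not depend on $\theta$. So $\delta=x^T\hat Mx/s$ is a nonnegative randomized function of $Z$. Its risk is $R(M_\theta,x)/s^2$, which lies in $[(1-\varepsilon)b,b]$ for $\theta\in[2t,4t]$.

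Lemma 2 gives $\varepsilon\ge e^{-630\max(1,b)}>0$, which proves the first claim. If $\varepsilon<e^{-630}$, it gives $g(x)\ge s^2\log(1/\varepsilon)/630$. By (2.2),
$$\mathbb E_xs^2\ge\frac{2\operatorname{tr}U^{-1}}{d(d+2)}\ge\frac{2D^2}{d(d+2)\operatorname{tr}U}\ge\frac{d^2}{2\operatorname{tr}U}.$$
Average over $x$ and let $U\to V$. □

### 3.2 A Random Metric and a Test Matrix

The dependence on $d$ needs a matrix argument. We draw the true metric at random and build a test matrix $T$ from it. The posterior mean of $T$ will be PSD, so $T$ correlates nonnegatively with every metric estimator. Its correlation with the truth will be negative, and the estimation error must make up the difference.

Fix $\eta\in(0,1/2)$. In Sections 3.2 and 3.3, constants may depend on $\eta$. The terms $o(1)$ tend to zero as $d\to\infty$, uniformly over designs and estimators.

Apply Lemma 1 with $U=V+(\eta N/D)\,\mathrm{Id}$. Then $U^{-1/2}\Gamma=\Delta LW$, where
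$$\Delta^2=\frac{D(d+1)}{2N}\ge\frac{d^3}{4N},\qquad L=\sqrt{N/D}\;U^{-1/2}.$$
We have $\|L\|\le\eta^{-1/2}$. Since $\operatorname{tr}U\le(1+\eta)N$, Jensen's inequality gives
$$\ell:=\operatorname{tr}L/D\ge(1+\eta)^{-1/2}\ge1-\eta/2 .$$
We measure all matrices in units of $\Delta$, so that $Y=M+LW$. In these units we assume $\bar g\le4$. Otherwise $\bar g\ge d^3/N$ in the original units, which is all that we need below.

Let $W'$ be an independent copy of $W$, and put
$$\tau=\eta^{3/2}/3,\qquad\rho=\tau/\sqrt{1+\tau^2},\qquad M=\eta I+\tau LW'.$$
Let $\mathcal E$ be the event $\|\tau LW'\|\le\eta$. By (2.3), $P(\mathcal E^c)\le2e^{-(d+1)/4}$. On $\mathcal E$ we have $0\preceq M\preceq I$.

Write $A=\hat M$ and $H=A-M$. Since $\operatorname{tr}H/d=\mathbb E_x\,x^THx$, on $\mathcal E$ we have
$$\mathbb E[(\operatorname{tr}H/d)^2\mid W']\le\bar g,\qquad\mathbb E[(\operatorname{tr}A/d)^2\mid W']\le9. \tag{3.1}$$

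**Lemma 3.** *There is a symmetric matrix $T$, determined by $W'$, with the following properties.*

1. *$\mathbb E[T\mid Y]\succeq0$.*
2. *The law of $T$ is invariant under orthogonal conjugation, $\mathbb E\|T\|^4\le C$, and $\operatorname{tr}T/d\to1$ in $L^2$.*
3. *$\mathbb E\operatorname{tr}(MT)/d\le-2+3\eta+o(1)$.*

*Proof.* Let $f(z)$ be the multiple of $(2-z)^{2k}$ with $\int f\,d\mu=1$. As $k$ grows, the measure $f\,d\mu$ concentrates at $-2$. Fix $k\ge1$, depending only on $\eta$, such that
$$m:=-\int zf(z)\,d\mu\ge2-\eta .$$

The entries of the matrix $f(w)$ are polynomials in the entries of $w\in\mathbb S$. Let $f=\sum_{j\le2k}F_j$ be their Hermite decomposition under the law of $W$. For $\omega\in[0,1]$ define
$$(P_\omega f)(w)=\mathbb Ef\big(\omega w+\sqrt{1-\omega^2}\,W\big).$$
Mehler's formula says that $P_\omega F_j=\omega^jF_j$. We define
$$T=\sum_{j\le2k}\rho^{-j}F_j(W').$$

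*Property 1.* Observing $Y$ is equivalent to observing
$$Z=L^{-1}(Y-\eta I)/\sqrt{1+\tau^2}=\rho W'+\sqrt{1-\rho^2}\,W.$$
Given $Z$, the matrix $W'$ is distributed as $\rho Z$ plus an independent copy of $\sqrt{1-\rho^2}\,W$. Hence $\mathbb E[T\mid Y]=\sum_jF_j(Z)=f(Z)\succeq0$.

*Property 2.* Extrapolate the polynomial $\omega\mapsto\sum_j\omega^jF_j$ from the nodes $l/(2k)$ to the point $1/\rho$. This gives
$$T=\sum_{l=0}^{2k}\gamma_l\,(P_{l/(2k)}f)(W'),\qquad\sum_l\gamma_l=1,\quad\sum_l|\gamma_l|\le C .$$
Each matrix $(P_\omega f)(W')$ is equivariant under conjugation of $W'$. It is also the conditional expectation of a copy of $f(W)$. The claims follow from Jensen's inequality and Section 2.2.

*Property 3.* Only $F_1$ correlates with a linear function of $W'$, so
$$\mathbb E\operatorname{tr}(MT)=\eta\,\mathbb E\operatorname{tr}T+\sqrt{1+\tau^2}\;\mathbb E\langle LW,f(W)\rangle .$$
Define an operator $J$ on $\mathbb S$ by $J(B)=\mathbb E[\langle W,B\rangle f(W)]$. Then
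$$\mathbb E\langle LW,f(W)\rangle=\operatorname{tr}(LJ),\qquad\operatorname{tr}J=\mathbb E\operatorname{tr}(Wf(W))=d(-m+o(1)).$$

The operator $J$ commutes with orthogonal conjugation. It therefore acts as a scalar $j_0$ on multiples of $I$ and as a scalar $j_1$ on traceless matrices. Since $\mathbb E(\operatorname{tr}W)^2\le2$, we have $j_0=\mathbb E[\operatorname{tr}W\operatorname{tr}f(W)]/d=O(1)$. Also $j_1=(\operatorname{tr}J-j_0)/(D-1)=O(1/d)$. Thus $J$ differs from $j_1\mathrm{Id}$ by a rank-one operator of bounded norm, and
$$\operatorname{tr}(LJ)=\ell\operatorname{tr}J+O(1)=d(-\ell m+o(1)).$$
Finally, $\ell m\ge(1-\eta/2)(2-\eta)\ge2-2\eta$. □

**Lemma 4.** $\ \mathbb E[\mathbf 1_{\mathcal E}\operatorname{tr}(HT)]/d\ge2-3\eta-o(1)$.

*Proof.* Let $A^\circ=A\,\mathbf 1\{\operatorname{tr}A\le d^2\}$. This is a bounded PSD function of $Y$ and independent randomness. Property 1 gives $\mathbb E\operatorname{tr}(A^\circ T)\ge0$.

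For $B\succeq0$ we have $|\operatorname{tr}(BT)|\le\|T\|\operatorname{tr}B$. Together with (3.1), this gives
$$\frac1d\,\big|\mathbb E\operatorname{tr}\big((\mathbf 1_{\mathcal E}A-A^\circ)T\big)\big|\le\frac9d\,\mathbb E\|T\|+d\,\mathbb E[\mathbf 1_{\mathcal E^c}\|T\|]=o(1).$$
Hence $\mathbb E[\mathbf 1_{\mathcal E}\operatorname{tr}(AT)]/d\ge-o(1)$. By Hölder's inequality, $\mathbb E[\mathbf 1_{\mathcal E^c}\operatorname{tr}(MT)]/d=o(1)$. Property 3 now gives the claim. □

### 3.3 The Cost of Returning a Metric

Our first consequence of Lemma 4 does not assume that the estimator is well-behaved.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every design, every metric estimator has $\bar g\ge c\,d^3/N$.*

*Proof.* Take $\eta=1/3$. Write $T=\sum_jt_ju_ju_j^T$. By invariance, and using extra randomness, we may take the orthonormal basis $(u_j)$ to be Haar distributed and independent of the eigenvalues.

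On $\mathcal E$, the conditional expectation of $|u_j^THu_j|$ given $W'$ and this basis is at most $\sqrt{g(u_j)}$. Lemma 4 gives
$$1-o(1)\le\mathbb E\Big[\|T\|\,\frac1d\sum_j\sqrt{g(u_j)}\Big]\le\mathbb E\|T\|\,\sqrt{\bar g}\le C\sqrt{\bar g}.$$
In the original units, $\bar g\ge c\Delta^2$ for all large $d$. The remaining finitely many dimensions are covered by (2.4). □

For a nearly well-behaved estimator, we now show that only the scalar part of $T$ can contribute to Lemma 4. This identifies the constant.

**Theorem 3.** *For every $\gamma>0$ there are $\kappa>1$ and $d_0$ such that the following holds for all $d\ge d_0$. For every design, every $\kappa$-well-behaved metric estimator satisfies*
$$\mathbb E_xR(M,x)\ge(1-\gamma)\,\frac{d^3}{N}\qquad\text{for every }M\succeq0 .$$

*Proof.* Let $\varepsilon=1-1/\kappa\le1/2$. Write $T=\bar tI+S$ with $\bar t=\operatorname{tr}T/d$, and let $|S|=S_++S_-$. Since $S$ is traceless, $\operatorname{tr}S_+=\operatorname{tr}S_-=:a$, and $2a\le d\|S\|$.

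For a matrix $B$ determined by $W'$, define on $\mathcal E$
$$Q(B)=\mathbb E\big[(\operatorname{tr}HB)^2+2\operatorname{tr}(HBHB)\mid W'\big].$$
This is a quadratic form in $B$, and it is finite by (2.2).

For $B\succeq0$, put $\Phi(B)=\mathbb E_{z\sim\mathcal N(0,B)}\,g(z)$. By (2.2), $Q(B)=\mathbb E_{z\sim\mathcal N(0,B)}R(M,z)$, so $(1-\varepsilon)\Phi(B)\le Q(B)\le\Phi(B)$. The parallelogram identity gives, on $\mathcal E$,
$$Q(S)=2Q(S_+)+2Q(S_-)-Q(|S|)\le2\Phi(S_+)+2\Phi(S_-)-(1-\varepsilon)\Phi(|S|). \tag{3.2}$$

Let $B$ be one of $S_+,S_-,|S|$. After averaging over $W'$, the vector $z\sim\mathcal N(0,B)$ is rotation invariant. As $g$ is homogeneous of degree four,
$$\mathbb E\Phi(B)=\bar g\,\mathbb E|z|^4=\bar g\,\mathbb E\big[(\operatorname{tr}B)^2+2\|B\|_F^2\big].$$

The event $\mathcal E^c$ contributes negligibly to these averages. For a unit vector $x$, well-behavedness and (2.2) give
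$$g(x)\le2R(0,x)\le2\,\mathbb E_{M=0}\|\hat M\|_F^2\le d(d+2)\,\bar g .$$
Thus $\Phi(|S|)\le Cd^4\|S\|^2$, and $\mathbb E[\mathbf 1_{\mathcal E^c}\Phi(|S|)]=o(1)$.

Now take expectations in (3.2). The squared traces contribute $2a^2+2a^2-4(1-\varepsilon)a^2=4\varepsilon a^2$. The Frobenius terms contribute at most $4d\|S\|^2$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal E}Q(S)]\le C(\varepsilon d^2+d). \tag{3.3}$$

Next we use positivity a second time. On $\mathcal E$, the matrices $A$, $SAS$, $M$ and $SMS$ are all PSD, and $\|M\|\le1$. Hence
$$\operatorname{tr}(HSHS)=\operatorname{tr}(ASAS)-2\operatorname{tr}(ASMS)+\operatorname{tr}(MSMS)\ge-2\|S\|^2\operatorname{tr}A .$$
By (3.1), the right side has expectation at least $-Cd$ on $\mathcal E$. Combining this with (3.3) gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}(\operatorname{tr}(HS)/d)^2\big]\le C(\varepsilon+1/d).$$

Finally, substitute $T=\bar tI+S$ into Lemma 4. By (3.1) and $\bar t\to1$ in $L^2$,
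$$2-3\eta-o(1)\le\sqrt{\bar g}\;\mathbb E|\bar t|+C\sqrt{\varepsilon+1/d}\le\sqrt{\bar g}+C\sqrt\varepsilon+o(1).$$
If $\varepsilon$ is small enough in terms of $\eta$ and $d$ is large, then $\sqrt{\bar g}\ge2-4\eta$. In the original units, this says $\bar g\ge(1-2\eta)^2d^3/N$. Choose first $\eta$ and then $\varepsilon$ in terms of $\gamma$, and apply (2.1). □

## 4 Our Mechanism

Whenever $V$ is invertible, weighted quadratic regression returns $Y=M+G$, where $G$ has the law of $V^{-1/2}\Gamma$. It is $1$-well-behaved, but it is not a metric estimator. Its risk is
$$s(x)^2=\langle xx^T,V^{-1}xx^T\rangle\le v^2|x|^4,\qquad v^2:=\|V^{-1}\|.$$

### 4.1 Choosing the Assignment

**Definition 3 (Spread Workers).** For $\beta\in(0,1]$, the workers are $\beta$-spread if
$$\max_i\sigma_i^{-2}\le\frac{\beta^2N}{24\,d^2\log2d}.$$

For identical workers, this asks only that there be at least $24\beta^{-2}d^2\log2d$ of them.

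**Lemma 5.** *For $\beta$-spread workers there is an assignment of unit vectors with $v^2\le(1+\beta)d(d+2)/(2N)$. The operator $V$ remains invertible when any one worker is removed.*

*Proof.* Draw the $x_i$ independently and uniformly from the sphere. By (2.2), $\mathbb EV\succeq\nu\,\mathrm{Id}$ with $\nu=2N/(d(d+2))$. The operator $V$ is a sum of independent PSD operators of norm at most $w=\max_i\sigma_i^{-2}$. The matrix Chernoff bound [15] gives
$$P\big(\lambda_{\min}(V)\le(1-\beta/2)\nu\big)\le De^{-\beta^2\nu/(8w)}\le1/4 .$$
Any outcome outside this event gives the first claim. The second holds because $w<\nu/2$. □

### 4.2 Metric Estimators

The first estimator shifts $Y$ just past the edge of the spectrum of the noise.

**Lemma 6.** *Suppose $V$ is invertible and $\kappa>1$. Put $\varepsilon=1-1/\kappa$, $u=2\sqrt{\log(4/\varepsilon)}$ and $t=v(\sqrt{2d}+u)$. Then $\hat M=(Y+tI)_+$ is $\kappa$-well-behaved, and $g(x)\le(t+2v)^2$ for every unit vector $x$.*

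*Proof.* Since $M\succeq0$, the norm of $\hat M-(Y+tI)$ is at most $\zeta=(\lambda_{\max}(-G)-t)_+$. Integrating (2.3) gives $\mathbb E\zeta^2\le2v^2e^{-u^2/2}$.

At a unit vector $x$, the estimator $Y+tI$ has risk $b^2=s(x)^2+t^2$ for every $M$. As $b\ge\sqrt2\,v$,
$$\big|\sqrt{R(M,x)}-b\big|\le\|\zeta\|_2\le\sqrt2\,v\,\varepsilon/4\le\min(v,\ b\varepsilon/4).$$
The claims follow from $b\le t+v$ and $\big(\frac{1-\varepsilon/4}{1+\varepsilon/4}\big)^2\ge1-\varepsilon$. □

For large $\kappa$, a smaller random shift is enough.

**Lemma 7.** *Suppose $V$ is invertible and $\kappa\ge8$. There is a $\kappa$-well-behaved metric estimator with $\mathrm{Err}\le Cv^2(1+d/\kappa)$.*

*Proof.* Put $t=2v\sqrt{2d}$ and $\mathcal K=\{B\succeq0:\|B-Y\|\le t\}$. If $\mathcal K$ is nonempty, let $A$ be the projection of $Y$ onto $\mathcal K$ in the Hilbert norm $(\mathbb E_x(x^TBx)^2)^{1/2}$. Otherwise let $A=Y_+$.

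In both cases $\|A-M\|\le2\max(t,\|G\|)$. By (2.3), the risk of $A$ at each unit vector is at most $C_1dv^2$.

If $\|G\|\le t$, then $M\in\mathcal K$, and the projection does not increase the Hilbert distance to $M$. By (2.3) again, $\mathbb E[\|G\|^2\mathbf 1\{\|G\|>t\}]\le Cdv^2e^{-d/2}$. So $A$ has $\mathrm{Err}\le Cv^2$.

Now return $A$ or $A+hI$ according to a fair coin, where $h^2=16C_1dv^2/\kappa$. For a unit vector $x$, put $e=x^T(A-M)x$. The new risk is
$$\mathbb E(e+h/2)^2+h^2/4\ \in\ [\,h^2/4,\ 2\,\mathbb Ee^2+h^2\,].$$
It varies with $M$ by a factor of at most $4+\kappa/2\le\kappa$. Its average over $x$ is at most $Cv^2+h^2$. □

We can now state the full trade-off. For $\kappa>1$, put
$$\varphi(d,\kappa)=1+\frac d\kappa+\log\frac\kappa{\kappa-1}.$$

**Theorem 4.** *Let $d\ge1$ and $\kappa>1$.*

1. *For every design, every $\kappa$-well-behaved metric estimator has $\mathrm{Err}\ge c\,\varphi(d,\kappa)\,d^2/N$.*
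2. *For $1$-spread workers, some assignment of unit vectors and some $\kappa$-well-behaved metric estimator achieve $\mathrm{Err}\le C\,\varphi(d,\kappa)\,d^2/N$.*
3. *Let $d\to\infty$ and $\kappa\to1$ with $\log\frac1{\kappa-1}=o(d)$, and let the workers be $\beta$-spread with $\beta\to0$. The optimal value of $\mathrm{Err}$ over assignments and $\kappa$-well-behaved metric estimators is $(1+o(1))\,d^3/N$. For quadratic regression the optimal value is $(1+o(1))\,d^2/(2N)$.*

*Proof.* For part 1, the three terms of $\varphi$ come from (2.4), Theorem 2 and Theorem 1, with (2.1) used for the last two. When $1-1/\kappa\ge e^{-630}$, the logarithm is bounded and (2.4) covers it.

For part 2, use the assignment of Lemma 5. Apply Lemma 6 if $\kappa<8$ and Lemma 7 otherwise.

In part 3, the lower bounds are Theorem 3 and (2.4). Lemma 5 gives $v^2\le(1+o(1))d^2/(2N)$, and Lemma 6 gives $\mathrm{Err}\le(2+o(1))dv^2$. □

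The payments of [1, Corollary 1.1] use leave-one-out quadratic regression. They induce any prescribed efforts as an individually rational, unique dominant strategy equilibrium, and pay each worker her effort in expectation. Lemma 5 ensures that they are defined for our assignment. Hence Theorem 4 also determines the designer's objective.

**Corollary 4.1.** *Suppose that arbitrarily many workers are available, each with $\sigma_i(e)=e^{-1/2}$, and that any differences in the unit ball can be assigned. Consider individually rational mechanisms that induce efforts independent of $M$ and use a $\kappa$-well-behaved metric estimator, with $\kappa>1$. For $\alpha>0$, the infimum of*
$$\sup_{M\succeq0}\Big(\mathbb E_xR(M,x)+\alpha\,\mathbb E_M[\text{total payment}]\Big)$$
*is $\Theta\big(d\sqrt{\alpha\,\varphi(d,\kappa)}\big)$. If $d\to\infty$ and $\kappa\to1$ with $\log\frac1{\kappa-1}=o(d)$, it is $(2+o(1))\sqrt\alpha\,d^{3/2}$.*

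*Proof.* Here $N=\sum_ie_i$. Individual rationality forces an expected total payment of at least $N$. The payments above attain $N$, with the effort divided equally among as many workers as we like. Apply Theorem 4 and $\min_N(a/N+\alpha N)=2\sqrt{a\alpha}$. □

### 4.3 Arbitrary Assignments

The designer may have a pool of instances that does not allow the assignment of Lemma 5. We show that a metric estimator never needs to lose more than a factor of order $d$ against quadratic regression at any test pair.

**Theorem 5.** *For every design with $V$ invertible, some metric estimator satisfies $R(M,x)\le Cd\,s(x)^2$ for all $M\succeq0$ and all $x$.*

*Proof.* Define the norm $\|B\|_s=\sup_{|x|=1}|x^TBx|/s(x)$. Let $\hat M$ be a PSD matrix nearest to $Y$ in this norm, with ties broken by least Frobenius norm. Then $\|\hat M-M\|_s\le2\|G\|_s$, so it suffices to show that $\mathbb E\|G\|_s^2\le Cd$.

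For unit $x$, the vector $\psi_x=V^{-1/2}(xx^T)/s(x)$ has unit length, and $x^TGx/s(x)=\langle\psi_x,\Gamma\rangle$.

Consider the sets $\mathcal A_x=\{B\in\mathbb S:x^TBx>0\}$. By Warren's bound in the form of [7], any $m\ge d$ quadratic polynomials in $d$ variables have at most $(16em/d)^d$ sign patterns. Shattering $m$ matrices requires $2^m$ patterns, so this family has VC dimension $h\le Cd$.

Haussler's theorem [9] says that, for any probability measure and any $\delta\le1$, such a family contains at most $e(h+1)(2e/\delta)^h$ sets whose pairwise symmetric differences have measure at least $\delta$. For the law of $G$,
$$P(G\in\mathcal A_x\triangle\mathcal A_{x'})=\frac{\operatorname{angle}(\psi_x,\psi_{x'})}{\pi}\ge\frac{\|\psi_x-\psi_{x'}\|_F}{\pi}.$$
Thus $\{\pm\psi_x\}$ can be covered by $(C/\delta)^{Cd}$ balls of radius $\delta$. Dudley's inequality [16] gives $\mathbb E\|G\|_s\le C\sqrt d$. Finally, $\|G\|_s$ is a $1$-Lipschitz function of $\Gamma$, so its variance is at most one. □

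To compare with [1], let $\mathcal V(B)=\sum_i\langle X_i,B\rangle X_i$, and suppose that $\mathcal V$ is invertible on $\mathbb S$. For unit test vectors, the error term in [1, Theorem 2] is at least
$$\mathcal B=4\,\|\mathcal V^{-1}\|\sum_i\sigma_i^2\langle X_i,\mathcal V^{-1}X_i\rangle .$$
The sum $\sum_i\sigma_i^2\langle X_i,\mathcal V^{-2}X_i\rangle$ is the mean-square Frobenius error of unweighted regression. The Gauss–Markov theorem therefore gives
$$\mathcal B\ge4\sum_i\sigma_i^2\langle X_i,\mathcal V^{-2}X_i\rangle\ge4\operatorname{tr}V^{-1}\ge4D^2/N\ge d^4/N.$$

For equal variances, $\mathcal B=4Dv^2\ge2d^2s(x)^2$. Theorem 5 then improves on $\mathcal B$ by a factor of order $d$ for every such design. On the equal-variance designs of Lemma 5, $\mathcal B$ has order $d^4/N$, and Theorem 2 shows that no larger improvement is possible.

## 5 Conclusion

With Gaussian labels and a fixed assignment, an estimator cannot both return a metric and be well-behaved. Allowing its error to vary by a fixed factor $\kappa>1$ removes the impossibility. On the unit ball, however, the optimal error is then of order $d$ times that of quadratic regression. In the regime of Theorem 4(3), the simple shift of Lemma 6 is optimal, including its constant.

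### 5.1 Future Directions

Our prior depends on the design. The lower bounds therefore do not cover adaptive assignments, or guarantees that are averaged over a secret random assignment. We have not determined the sharp constant in Theorem 2 for estimators that are not nearly well-behaved. Finally, we do not know whether the guarantee of Theorem 5 can be achieved in polynomial time for every design.
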